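# The accuracy of global stochastic approximation

Claude

*Autonomous unpublished manuscript*

**CONTENTS**

1. Intuitive background. The question
2. Structure of the process and the balance of levels
3. The fundamental inequality
4. Accuracy of the limit distribution
5. Accuracy after finitely many steps
6. Concave functions

References

## 1. Intuitive background. The question

Suppose that a function $F$ on a set $\mathfrak X$ can be measured only with a random error. Zieliński [12] studied the following search for its maximum. One point is kept. At each step a challenger is drawn from a distribution $Q$, called the *design*, both points are measured, and the one with the higher reading is kept. This *global stochastic approximation* (g.s.a.) process has a limit distribution $\bar P$. For bounded $F$, a uniform design and unbounded errors, he proved that the density of $\bar P$ increases with $F$, and in this sense described $\bar P$ as lying "near" the high values of $F$.

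A monotone density does not locate the mass, because poor points may greatly outnumber good ones. Put $F_0=\sup F$ and call $\Delta(x)=F_0-F(x)$ the *loss* of $x$. We ask:

(P) *Given the distribution of the errors, how large can the loss under $\bar P$ be? In particular, how many points must $\mathfrak X$ have before a loss $u$ can become likely?*

A *first guess* is that the loss on $N$ points is comparable to the largest of $N$ errors. Indeed, if each point is measured once and the best reading is selected, the mean loss is at most $\sigma\sqrt{2\log N}$ for normal errors. It is at most $\ell$ for errors confined to an interval of length $\ell$.

The g.s.a. process, however, forgets its readings, so errors can accumulate. A good point is displaced by a slightly worse one, that point by a still worse one, and so on. A descent of $k$ such steps is sustained if each level has about $k$ times as many points as the level above. This needs about $k^k$ points, which suggests the tail of a Poisson distribution. We show that this mechanism is the worst possible for every continuous error law.

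The *earlier work* has two branches. The first concerns limit distributions. For Gumbel errors the process is Barker's sampler [4] and $\bar P$ is a Gibbs distribution. The mean loss of a Gibbs distribution is at most the temperature times $\log N$ on $N$ points, and at most the temperature times $d$ for a linear function on a convex body in $R^d$ (Kalai and Vempala [7]). For other errors the chain is in general not reversible. Li [9] interprets the noise as a temperature when steps are small, and notes that this description fails for large steps and non-logistic comparisons. Andradóttir [2] uses a chain of this kind to estimate the optimum by the most visited point. Brandt et al. [5] bound the stationary probability of the best point, which does not determine the size of the loss.

The second branch concerns the harm done by fresh comparisons. The closest result known to us is due to Acharya et al. [1, Lemma 6]. They show that a scan of $n$ items in random order can lose about $\log n/\log\log n$ when an adversary decides comparisons between values at most 1 apart. Their result is a lower bound only, and our Lemma 4 adapts their staircase of geometrically growing levels. Antipov and Doerr [3] show that re-evaluation can harm an evolutionary algorithm on a benchmark function. Procedures which attain convergence by storing or averaging readings are treated by Devroye and Krzyżak [6] and by Zhou and Spall [11].

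Throughout, the errors are additive and independent, with a common continuous distribution, and the design does not depend on the current point. Let $D_1,D_2,\ldots$ be independent copies of the difference of two errors, and let $K$ be an independent Poisson variable with mean 1. Put

$$S=|D_1|+\dots+|D_K|,\qquad I(u)=-\log P\{S\ge u\}. \tag{1}$$

The results are:

1° A non-asymptotic inequality bounds the loss under $\bar P$ for every design (Theorem 1).

2° Under the uniform design, the least number of points for which a loss of at least $u$ can have a prescribed probability $\beta\in(0,1)$ is $e^{(1+o(1))I(u)}$. No condition on the tails of the errors is needed (Theorem 2).

3° If $I$ is regularly varying with positive index, the worst mean loss on $N$ points under the uniform design is asymptotic to the upper $1/N$-quantile of $S$ (Theorem 3). For normal errors of variance $\sigma^2$, and for errors whose support has diameter $\ell$, this gives respectively
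$$\frac{\sigma\log N}{\sqrt{\log\log N}}\qquad\text{and}\qquad\frac{\ell\log N}{\log\log N}.$$

4° The design and the limit distribution exchange roles when $F$ is replaced by $-F$. Consequently $I$ also governs the heaviest possible tail of $\bar P$ (Theorem 4).

5° The law in 2° also holds for the number of steps, when the current point is compared with the best point drawn so far (Theorem 5).

6° For concave functions on convex bodies in $R^d$, the uniform design and errors with all moments finite, we find the worst loss asymptotically. For normal errors it is $\sigma d/\sqrt{\log d}$ (Theorem 6).

## 2. Structure of the process and the balance of levels

We work under the following assumptions.

(A1) $Q$ is a probability on a measurable space $(\mathfrak X,\mathfrak B)$. The function $F$ is real and measurable, $F_0<\infty$, and $Q\{F>F_0-\eta\}>0$ for every $\eta>0$.

(A2) A reading at $x$ is $F(x)$ plus an error. The errors are independent of each other and of the challengers, and have a common continuous distribution function. Their difference $D$ is then symmetric and has no atoms. We write
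$$H(z)=P\{D<z\},\qquad h(z)=P\{|D|>z\}=2H(-z)\quad(z\ge0).$$

(A3) The points $\xi_0,\xi_1,\ldots$ are independent with distribution $Q$, $X_1=\xi_0$, and
$$X_{n+1}=\begin{cases}\xi_n&\text{if }F(\xi_n)+D_n>F(X_n),\\ X_n&\text{otherwise.}\end{cases}$$

This is the chain with transition function (2) of [12], in which the current point is measured afresh at every step. The almost sure convergence for bounded errors in [12, Theorem 4] is proved for process (16) of that paper, which retains the old reading. The two processes are identified there, but Lemma 4 below shows that they differ.

Put $\rho(z)=\int H(F(t)-z)\,Q(dt)$. The transition function is

$$P(x,dt)=\big(1-\rho(F(x))\big)\delta_x(dt)+H\big(F(t)-F(x)\big)Q(dt). \tag{2}$$

It dominates the measure $H(F(t)-F_0)Q(dt)$, whose mass $\rho(F_0)$ is positive. By Doeblin's argument, as in [12, Theorem 1], the law of $X_n$ converges in total variation to the unique invariant probability $\bar P$. Invariance is equivalent to

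$$\bar P(dx)\int H\big(F(t)-F(x)\big)Q(dt)=Q(dx)\int H\big(F(x)-F(y)\big)\bar P(dy). \tag{3}$$

LEMMA 1. *The law of every $X_n$, and also $\bar P$, is at most $Q(dx)/\rho(F(x))$.*

Proof. The law $P_1=Q$ satisfies the bound. By (2), $P_{n+1}\le(1-\rho\circ F)P_n+Q$, so the bound passes from $P_n$ to $P_{n+1}$, and then to the limit. ■

DEFINITION 1. A pair $(\pi,q)$ of probabilities on the real line is *balanced at* $z$ if

$$\pi(-\infty,z]\;q(z,\infty)\le\int_{x>z}\int_{t\le z}h(x-t)\,q(dt)\,\pi(dx). \tag{4}$$

LEMMA 2. *If $\bar P$ is invariant for* (2), *the images $\pi,q$ of $\bar P,Q$ under $F$ are balanced at every $z$. Boundedness of $F$ is not needed here.*

Proof. In the stationary chain, a step from $\{F\le z\}$ to $\{F>z\}$ has the same probability as a step in the opposite direction. A better challenger wins with probability at least $\frac12$, so the first probability is at least half the left side of (4). The second equals half the right side. ■

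## 3. The fundamental inequality

For $k\ge1$, $u\ge0$ and $0<\beta\le1$ define

$$h_k(u)=\max\{h(z_1)\cdots h(z_k):\ z_i\ge0,\ z_1+\dots+z_k=u\},$$

$$A(\beta,u)=\frac1\beta\sum_{k\ge1}\frac{(\log 1/\beta)^{k-1}}{(k-1)!}\,h_k(u).$$

Both functions are continuous and non-increasing in $u$, and $A$ is non-increasing in $\beta$.

THEOREM 1. *Let $a<b$, and let $(\pi,q)$ be balanced at every $z\in[a,b)$. If $\pi(-\infty,a]\ge\beta>0$, then $q[b,\infty)\le A(\beta,b-a)$. In particular, for $u>0$,*

$$\bar P\{F\le b-u\}\ge\beta\quad\text{implies}\quad Q\{F\ge b\}\le A(\beta,u). \tag{5}$$

Proof. Write $T(z)=\pi(-\infty,z]$ and $W(z)=q(z,\infty)$. It suffices to prove $W(b)\le A(\beta,b-a)$ for pairs balanced on all of $[a,b]$. The theorem then follows by applying this at $b'<b$ and letting $b'\uparrow b$.

We use an auxiliary chain in which the challengers are drawn from $\pi$. It is suggested by Siegmund's duality [10], although no result of that theory is needed.

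1\. Let $V_1,V_2,\ldots$ be independent with law $\pi$, and independent of the $D_j$. Put $Z_0=b$. If $V_j\le Z_{j-1}$, the chain is killed at step $j$. Otherwise
$$Z_j=\min(Z_{j-1},\,V_j-|D_j|).$$
Give $W$ the value zero at the killed state. From $z\in[a,b]$, the expected increment of $W(Z_j)$ is
$$-T(z)W(z)+\int_{x>z}\int_{t\le z}P\{|D|>x-t\}\,q(dt)\,\pi(dx),$$
which is non-negative by (4). Thus $W(Z_j)$, stopped at killing or at the first passage below $a$, is a bounded submartingale. This stopping time is finite, since each step from $[a,b]$ kills with probability at least $\beta$.

Let $f(z)$ be the probability that $Z_j<z$ for some $j$ before killing, so that $f(z)=1$ for $z>b$. Optional stopping gives

$$W(b)\le f(a). \tag{6}$$

2\. Let $z\in[a,b]$. The first passage below $z$ occurs at step $j+1$ exactly when $z\le Z_j<V_{j+1}$ and $|D_{j+1}|>V_{j+1}-z$. Therefore
$$f(z)=\int_{x>z}h(x-z)\sum_{j\ge0}P\{z\le Z_j<x\}\,\pi(dx).$$
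The chain visits $[z,x)$ with probability at most $f(x)$. Each visit is followed by killing with probability at least $T(z)$. Hence the sum is at most $f(x)/T(z)$.

Put $g=Tf$, and $\nu(dx)=\pi(dx)/T(x)$ on $(a,b]$. Treating $x>b$ separately, we obtain

$$g(z)\le h(b-z)+\int_{(z,b]}h(x-z)\,g(x)\,\nu(dx). \tag{7}$$

3\. The generalized inverse of $T$ satisfies $T(T^{-1}(s))\ge s$. Consequently
$$\nu(a,b]\le\int_{T(a)}^{T(b)}\frac{ds}s\le c,\qquad c=\log\frac1\beta .$$
The set $\{a<x_1<\dots<x_m\le b\}$ therefore has $\nu^{\otimes m}$-measure at most $c^m/m!$. On this set
$$h(x_1-a)\,h(x_2-x_1)\cdots h(b-x_m)\le h_{m+1}(b-a).$$
Iterate (7). Since $g\le1$, the remainder after $m$ iterations is at most $c^m/m!$, and so
$$\beta f(a)\le g(a)\le\sum_{m\ge0}\frac{c^m}{m!}\,h_{m+1}(b-a).$$
Together with (6), this proves the first assertion. Lemma 2 gives (5). ■

For light tails, (5) yields an explicit guarantee.

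COROLLARY 1. *Suppose that $h(z)\le Ce^{-\lambda z}$ for all $z\ge0$, where $\lambda>0$, and that $\alpha=Q\{F\ge b\}>0$. Then*
$$\int(b-F)^+\,d\bar P\le\frac{\log(C/\alpha)+1+C}{\lambda}.$$

Proof. We have $h_k(u)\le C^ke^{-\lambda u}$, so $A(\beta,u)\le C\beta^{-1-C}e^{-\lambda u}$. By (5),
$$\bar P\{F\le b-u\}\le\min\big\{1,\ (Ce^{-\lambda u}/\alpha)^{1/(1+C)}\big\}.$$
Integrate over $u>0$. ■

To handle arbitrary tails, put
$$J(u)=\min_{k\ge1}\log\frac{k!}{h_k(u)},$$
and let $k(u)$ be a minimizing index. The function $J$ is non-decreasing. It is finite because $h(u/k)>0$ for large $k$.

LEMMA 3. *As $u\to\infty$:*

(a) *$J(u)\to\infty$ and $k(u)=o(J(u))$;*

(b) *$J(u+s)\sim J(u)$ for every fixed $s$;*

(c) *$I(u)\sim J(u)$.*

*Moreover, for all $u$, all $0<\varepsilon<1$ and $c=\log(1/\beta)$,*

$$A(\beta,u)\le2\exp\big\{c+\varepsilon(2+2c)^{1/\varepsilon}-(1-\varepsilon)J(u)\big\}. \tag{8}$$

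Proof. (a) For fixed $k$ we have $h_k(u)\le h(u/k)\to0$, while $k!/h_k(u)\ge k!$ for all $u$. Thus $J(u)\to\infty$. The second assertion follows from $\log k(u)!\le J(u)$.

(b) We may take $s>0$. Fix $m$ with $h(s/m)>0$. Since $h_{k+m}(u+s)\ge h_k(u)h(s/m)^m$,
$$0\le J(u+s)-J(u)\le m\log(k(u)+m)+O(1)=o(J(u)).$$

(c) For every $k$, $P\{S\ge u\}\ge e^{-1}h_k(u)/k!$. Hence $I\le J+1$.

Conversely, the variables $h(|D_i|)$ are independent and uniform on $(0,1)$. If $|D_1|+\dots+|D_k|\ge u$, their product is at most $h_k(u)$. Markov's inequality, applied to the power $-(1-\varepsilon)$ of the product, bounds the probability of this event by $\varepsilon^{-k}h_k(u)^{1-\varepsilon}$. Therefore
$$P\{S\ge u\}\le e^{-(1-\varepsilon)J(u)}\sum_{k\ge1}\varepsilon^{-k}(k!)^{-\varepsilon}.$$
The series converges, which proves (c).

Finally, $h_k\le h_k^{1-\varepsilon}\le(k!)^{1-\varepsilon}e^{-(1-\varepsilon)J}$ gives
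$$\beta A(\beta,u)\le e^{-(1-\varepsilon)J(u)}\sum_{k\ge1}k\,c^{k-1}(k!)^{-\varepsilon}.$$
Use $k!\ge y^ke^{-y}$ with $y=(2+2c)^{1/\varepsilon}$. The last series is at most $e^{\varepsilon y}\sum k2^{-k}=2e^{\varepsilon y}$, and (8) follows. ■

## 4. Accuracy of the limit distribution

**4.1. The staircase.** The following construction shows that Theorem 1 has the correct exponent.

LEMMA 4. *Let $0<\delta<1$, $u>0$ and $h_k(u)>0$. There is a function $F$ with maximum $0$ and minimum $-u$, on a set of*
$$N\le\frac{2(3k/\delta)^k}{h_k(u)}$$
*points, such that under the uniform design $P\{F(X_n)=-u\}\ge1-\delta$ for all $n$, and $\bar P\{F=-u\}\ge1-\delta$. For fixed $\delta$ and $k=k(u)$,*

$$\log N\le(1+o(1))J(u). \tag{9}$$

Proof. Let $z_1,\ldots,z_k$ attain $h_k(u)$. Take disjoint blocks $B_0,\ldots,B_k$ of sizes
$$n_0=1,\qquad n_i=n_{i-1}\Big\lceil\frac{2k}{\delta h(z_i)}\Big\rceil,$$
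and put $F=-(z_1+\dots+z_i)$ on $B_i$. Each ratio $n_i/n_{i-1}$ lies between $2$ and $3k/(\delta h(z_i))$. Hence $N\le2n_k$, which gives the bound on $N$.

On $B_{i-1}$ we have
$$\rho\circ F\ge\frac{h(z_i)\,n_i}{2N}\ge\frac{k\,n_{i-1}}{\delta N}.$$
By Lemma 1, each of $B_0,\ldots,B_{k-1}$ has probability at most $\delta/k$, at every time and in the limit.

For $k=k(u)$, the inequality $k^k\le e^kk!$ gives $N\le2(3e/\delta)^ke^{J(u)}$. Now (9) follows from Lemma 3(a). ■

**4.2. General errors.**

DEFINITION 2. Let $N_\beta(u)$ be the least size of a finite set carrying a function $F$ for which $\bar P\{\Delta\ge u\}\ge\beta$ under the uniform design.

THEOREM 2. *For every continuous error distribution and every $\beta\in(0,1)$,*
$$\log N_\beta(u)\sim I(u)\qquad(u\to\infty).$$
*If in addition $h(z)\le Ch(2z)$ for some $C$ and all $z\ge0$, then $N_\beta(u)h(u)$ is bounded away from zero and infinity.*

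Proof. On $N$ points, $Q\{F\ge F_0\}\ge1/N$. By (5),
$$1/N_\beta(u)\le A(\beta,u).$$
By (8), this gives $\log N_\beta(u)\ge(1-\varepsilon)J(u)-O(1)$ for each $\varepsilon$. Lemma 4 with $\delta=1-\beta$ gives the matching upper bound, and Lemma 3(c) replaces $J$ by $I$.

Under the additional condition, $h_k(u)\le h(u/k)\le Ck^{\log_2C}h(u)$. Thus $A(\beta,u)=O(h(u))$. Lemma 4 with $k=1$ gives $N_\beta(u)\le6/((1-\beta)h(u))$. ■

**4.3. The mean loss.** Processes are ranked in [12, Section 4.5] by $\int F\,d\bar P$. Accordingly, let $R(N)$ be the supremum of $\int\Delta\,d\bar P$ over all functions on sets of at most $N$ points, with the uniform design. For $N\ge2$, define $u_N$ by $P\{S\ge u_N\}=1/N$.

THEOREM 3. *If $I$ is regularly varying at infinity with index $\gamma>0$, then $R(N)\sim u_N$.*

Proof. Fix $\eta,\beta\in(0,1)$. By regular variation and Lemma 3(c),
$$J((1\pm\eta)u_N)\sim I((1\pm\eta)u_N)\sim(1\pm\eta)^\gamma\log N.$$
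Theorem 2 gives $N_\beta((1-\eta)u_N)\le N$ for large $N$. Hence $R(N)\ge\beta(1-\eta)u_N$.

For the converse, choose $\varepsilon>0$ so that $\log N\le(1-2\varepsilon)J(u)$ whenever $N$ is large and $u\ge(1+\eta)u_N$. For such $u$, suppose that $\bar P\{\Delta\ge u\}=e^{-c}>0$. By (5) and (8),
$$\varepsilon J(u)\le\log2+c+\varepsilon(2+2c)^{1/\varepsilon}\le3(2+2c)^{1/\varepsilon}.$$
It follows that
$$\bar P\{\Delta\ge u\}\le\exp\big\{1-\tfrac12(\varepsilon J(u)/3)^\varepsilon\big\}.$$
This bound does not depend on $F$. It is integrable in $u$, since $J(u)\ge u^{\gamma/2}$ for large $u$. Therefore $R(N)\le(1+\eta)u_N+o(1)$. Let $\eta\to0$ and $\beta\to1$. ■

COROLLARY 2. *Write $L=\log N$. The following asymptotic equivalences hold, with $s>0$.*

| Errors | $I(u)$ | $R(N)$ |
|---|---|---|
| support of diameter $\ell<\infty$ | $(u/\ell)\log u$ | $\ell L/\log L$ |
| $-\log h(z)\sim(z/s)^p$, $p>1$ | $\dfrac{pu}{s}\Big(\dfrac{\log u}{p-1}\Big)^{1-1/p}$ | $\dfrac{sL}{p}\Big(\dfrac{p-1}{\log L}\Big)^{1-1/p}$ |
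| normal, variance $\sigma^2$ | $u\sqrt{\log u}/\sigma$ | $\sigma L/\sqrt{\log L}$ |
| $-\log h(z)\sim(z/s)^p$, $0<p\le1$ | $(u/s)^p$ | $sL^{1/p}$ |

Proof. By Lemma 3(c) and Theorem 3, it suffices to compute $J$ and invert the result.

In the bounded case, $h_k(u)>0$ requires $k>u/\ell$, so $J(u)\ge(1-o(1))(u/\ell)\log u$. For the reverse inequality take $k=\lceil u/\ell'\rceil$ equal steps, with $\ell'<\ell$ arbitrary.

In the second and fourth rows, for each $\eta\in(0,1)$ there is $C_\eta$ such that $-\log h(z)\ge(1-\eta)(z/s)^p-C_\eta$ for all $z\ge0$. By convexity or subadditivity of $z^p$,

$$-\log h_k(u)\ge(1-\eta)\min(1,k^{1-p})(u/s)^p-C_\eta k. \tag{10}$$

For $p\le1$, this and the choice $k=1$ give $J(u)\sim(u/s)^p$.

For $p>1$, the expression in the table is the minimum over real $k>0$ of
$$k\log u+k^{1-p}(u/s)^p,$$
attained at $k=(u/s)((p-1)/\log u)^{1/p}$. Rounding this $k$ and taking equal steps gives the upper bound for $J$. In particular $J(u)\le u^{1+o(1)}$. By (10) and Lemma 3(a), this forces $k(u)\ge u^{1-o(1)}$. Hence $\log k(u)!\ge(1-o(1))k(u)\log u$, and (10) gives the lower bound.

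Normal errors correspond to $p=2$ and $s=2\sigma$. ■

Gumbel errors fall in the last row with $p=1$, where we recover the Gibbs order $\log N$. For normal errors, the worst mean loss is of smaller order than that of a Gibbs distribution at any fixed temperature. It is nevertheless almost the square of the order obtained by measuring each point once.

**4.4. Exchange of the design and the limit.** The equation for $\bar P$ has a symmetry which turns a statement about the number of points into one about tails.

THEOREM 4. *The distribution $Q$ is invariant for the g.s.a. process with function $-F$ and design $\bar P$. Moreover, fix any continuous error distribution and $\alpha\in(0,1)$. Then*
$$\sup\bar P\{F\le b-u\}=e^{-(1+o(1))I(u)}\qquad(u\to\infty),$$
*where the supremum is over all $(\mathfrak X,Q,F)$ satisfying* (A1) *and all $b$ with $Q\{F\ge b\}\ge\alpha$.*

Proof. Replacing $F$ by $-F$ and interchanging $Q$ and $\bar P$ interchanges the two sides of (3). This proves the first assertion.

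Apply Lemma 2 and Theorem 1 to the exchanged process, with levels $-b$ and $-b+u$. They give $\bar P\{F\le b-u\}\le A(\alpha,u)$. The upper bound now follows from (8) and Lemma 3(c).

For the lower bound, take the staircase $F$ of Lemma 4 with $\delta=1-\alpha$ and $k=k(u)$. Use its limit distribution as the design for $-F$. This design gives mass at least $\alpha$ to $\{-F=u\}$, so (A1) holds. The new limit distribution is uniform, and gives mass at least $1/N$ to $\{-F=0\}$. Apply (9). ■

**4.5. Can the rule be improved?** The randomized transition function of [12, Section 4.4] holds the chain at $x$ with a probability $E_w(x)\le1-\theta$, where $\theta>0$, and otherwise applies (2). Its limit distribution is proportional to $\bar P(dx)/(1-E_w(x))$, and so lies between $\theta\bar P$ and $\bar P/\theta$. The first assertion of Theorem 2 holds for every $\beta$. It therefore remains true for this process, for every fixed $\theta$.

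For normal errors, changing the acceptance rule does not help either.

COROLLARY 3. *Let the errors be normal with variance $\sigma^2$. Let $\varphi:R^1\to[0,1]$ be a fixed measurable function, not almost everywhere zero. Accept the challenger with probability $\varphi(y)$, where $y$ is its reading minus that of the current point. Under the uniform design, the worst mean loss in the limit on at most $N$ points is at least*
$$(1-o(1))\,\sigma\log N/\sqrt{\log\log N}.$$
*Thus the original rule is asymptotically minimax in this class.*

Proof. A challenger worse by $z$ is accepted with probability $E\varphi(D-z)$. This is positive for all real $z$, so the limit distribution exists. Restricting the expectation to a bounded interval on which $\varphi$ has positive integral gives
$$E\varphi(D-z)\ge\exp\{-(1+o(1))z^2/4\sigma^2\}\qquad(z\to\infty).$$
Lemma 1 and the construction in Lemma 4 remain valid with this probability in place of $h(z)/2$. Use $k=\lceil u/(2\sigma\sqrt{\log u})\rceil$ equal steps. The resulting staircase has $\log N\le(1+o(1))u\sqrt{\log u}/\sigma$ and mean loss at least $(1-\delta)u$, with $\delta$ arbitrary. ■

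## 5. Accuracy after finitely many steps

After $n$ draws, the natural benchmark is $M_n=\max_{0\le i<n}F(\xi_i)$. The chain need not be stochastically monotone, because a better current point also rejects more good challengers. We therefore compare it with a monotone chain.

LEMMA 5. *Let $t_1,t_2,\ldots$ be independent with an arbitrary law $q$ on the line, and independent of the $D_j$. Start from a number $y_0\ge b$. Put $y_j=t_j$ if $t_j+D_j>y_{j-1}$, and $y_j=y_{j-1}$ otherwise. If $u>0$ and $P\{y_m\le b-u\}\ge\beta>0$ for some $m<n$, then*
$$1/n\le A(\beta/e,u).$$

Proof. Define
$$\Phi_j(y)=\begin{cases}\min(b,\,t_j,\,t_j+D_j)&\text{if }y<t_j+D_j,\\ \min(b,y)&\text{otherwise.}\end{cases}$$
These maps are non-decreasing, independent and identically distributed, and $\Phi_j(y_{j-1})\le y_j$. Put $U_0=b$ and $U_j=\Phi_j(U_{j-1})$. By induction, $U_j\le y_j$.

Since $\Phi_1(b)\le b$, we have $U_{j+1}\le\Phi_{j+1}\circ\dots\circ\Phi_2(b)$, and the right side has the law of $U_j$. Thus $P\{U_j\le b-u\}$ is non-decreasing in $j$.

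Let $\alpha=1/n$, and let $\pi$ be the mixture of the laws of $U_j$, $j\ge0$, with weights $\alpha(1-\alpha)^j$. Then
$$\pi(-\infty,b-u]\ge(1-\alpha)^{n-1}\beta\ge\beta/e.$$

Fix $z<b$ and write $T(z)=\pi(-\infty,z]$. Let $p_\uparrow$ and $p_\downarrow$ be the probabilities that one step of $U$, started from $\pi$, crosses $z$ upwards and downwards. The measure $\pi$ equals $\alpha\delta_b$ plus $1-\alpha$ times its own image after one step. Hence
$$\alpha T(z)+(1-\alpha)p_\uparrow=(1-\alpha)p_\downarrow.$$

An upward crossing from $y\le z$ occurs whenever $t_j>z$ and $D_j>0$. So $p_\uparrow$ is at least half the left side of (4). A downward crossing from $y>z$ occurs exactly when $t_j\le z$ and $D_j>y-t_j$. So $p_\downarrow$ is half the right side of (4).

It follows that $(\pi,\ \alpha\delta_b+(1-\alpha)q)$ is balanced at every $z<b$. Its second member gives mass at least $\alpha$ to $[b,\infty)$. Theorem 1 completes the proof. ■

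THEOREM 5. *Let $n_\beta(u)$ be the least $n$ for which some $(\mathfrak X,Q,F)$ satisfying* (A1) *has*
$$P\{M_n-F(X_n)\ge u\}\ge\beta.$$
*For every continuous error distribution and every $\beta\in(0,1)$, $\log n_\beta(u)\sim I(u)$ as $u\to\infty$.*

Proof. Take the staircase with $\delta=(1-\beta)/2$ and $k=k(u)$, and put $n=\lceil N\log(1/\delta)\rceil$. With probability at least $1-2\delta=\beta$, the best point has been drawn and $F(X_n)=-u$. By (9), $\log n_\beta(u)\le(1+o(1))J(u)$.

Conversely, suppose that $P\{M_n-F(X_n)\ge u\}\ge\beta$. Choose $s$ with $h(s)\le\beta/2$, and let $u>s$. Let $\tau$ be the first index at which $M_n$ is attained, and let $D_0$ be an additional independent copy of $D$. Whether or not $\xi_\tau$ is accepted,
$$F(X_{\tau+1})\ge M_n-|D_\tau|.$$
The index $\tau$ depends only on the challengers, so $D_\tau$ has the law of $D$. Therefore
$$P\{M_n-F(X_n)\ge u,\ |D_\tau|\le s\}\ge\beta/2.$$

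Condition on $\tau$, on $\xi_0,\ldots,\xi_\tau$ and on $D_0,\ldots,D_\tau$. The remaining challengers before time $n$ are then independent with law $Q(\,\cdot\mid F\le M_n)$, and the remaining $D_j$ are unaffected. For some values of the conditioning variables with $|D_\tau|\le s$, the conditional probability of $F(X_n)\le M_n-u$ is at least $\beta/2$.

Lemma 5 with $b=M_n-s$ now gives $1/n\le A(\beta/2e,\,u-s)$. By (8) and Lemma 3(b), $\log n\ge(1-o(1))J(u)$. Finally, apply Lemma 3(c). ■

## 6. Concave functions

Large losses also occur for very regular functions. In this section $\mathfrak X\subset R^d$ is a compact convex set with non-empty interior, $Q$ is uniform, and $F$ is continuous and concave. Suppose that all moments of $D$ are finite, and put
$$m_d(v)=E(1+|D|/v)^d.$$
Functionals of this form were used by Latała [8] to estimate moments of sums. The function $m_d$ decreases continuously from $\infty$ to $1$. For $d\ge2$, define $v_d$ by $m_d(v_d)=d$.

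THEOREM 6. *Under these assumptions, for every $v>0$,*

$$\int\log^+(\Delta/v)\,d\bar P\le m_d(v)/d. \tag{11}$$

*For each $\eta>0$, $\bar P\{\Delta>(1+\eta)v_d\}\to0$ as $d\to\infty$, uniformly in $\mathfrak X$ and $F$. For $F(x)=-|x|$ on a centred ball of sufficiently large radius, depending on $d$, the ratio $\Delta/v_d$ tends to $1$ in $\bar P$-probability.*

Proof. 1. Contraction towards a maximum point shows, by concavity, that
$$Q\{\Delta<t\}\le(t/u)^d\,Q\{\Delta<u\}\qquad(t\ge u>0).$$
Apply Lemma 2 at $z=F_0-u$ and divide by $Q\{\Delta<u\}>0$. This gives
$$\bar P\{\Delta\ge u\}\le\int_{\Delta(x)<u}E\Big(\frac{\Delta(x)+|D|}{u}\Big)^d\,\bar P(dx).$$
Integrate with respect to $du/u$ over $(v,\infty)$. The left side becomes that of (11). The right side becomes
$$\frac1d\int E\Big(\frac{\Delta(x)+|D|}{\max(\Delta(x),v)}\Big)^d\,\bar P(dx)\le\frac{m_d(v)}d.$$

2\. We claim that for every fixed $\theta>1$,

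$$m_d(\theta v_d)=o(d). \tag{12}$$

Fix $C>0$, take $d\ge C$, and put $y=|D|/v_d$. If $y<C/d$, then $(1+y/\theta)^d\le e^C$. Otherwise $y/(1+y)\ge C/2d$, and
$$(1+y/\theta)^d\le(1+y)^d\,e^{-(1-1/\theta)C/2}.$$
Thus $m_d(\theta v_d)\le e^C+d\,e^{-(1-1/\theta)C/2}$, which proves (12) because $C$ is arbitrary. By (11) and Markov's inequality,
$$\bar P\{\Delta>\theta^2v_d\}\le\frac{m_d(\theta v_d)}{d\log\theta}\to0.$$

3\. Let $F(x)=-|x|$ on the ball of radius $r\ge v_d$. For $0\le y\le r$,
$$\rho(-y)\ge\tfrac12r^{-d}E\min(y+|D|,r)^d.$$
By Lemma 1 and dominated convergence,
$$\limsup_{r\to\infty}\bar P\{\Delta\le v_d\}\le\int_0^{v_d}\frac{2d}{m_d(y)}\,\frac{dy}y.$$

For each value of $D$, the function $t\mapsto(1+|D|e^{-t})^d$ is log-convex. By Hölder's inequality, so is $t\mapsto m_d(e^t)$. Put $\gamma_d=\log_2(d/m_d(2v_d))$, which tends to infinity by (12). Log-convexity gives
$$m_d(y)\ge d\,(v_d/y)^{\gamma_d}\qquad(y\le v_d).$$
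The last integral is therefore at most $2/\gamma_d$. Together with step 2, this proves the final assertion. ■

To evaluate $v_d$, note that for every $z>0$,
$$h(z)(1+z/v_d)^d\le d\le E\exp(d|D|/v_d).$$
For normal errors, take $z=2\sigma\sqrt{\log d}$ and use $Ee^{\lambda|D|}\le2e^{\sigma^2\lambda^2}$. For errors whose support has diameter $\ell$, take a fixed $z<\ell$ arbitrarily close to $\ell$. We obtain respectively
$$v_d\sim\frac{\sigma d}{\sqrt{\log d}}\qquad\text{and}\qquad v_d\sim\frac{\ell d}{\log d}.$$
These are the rates of Corollary 2 with $d$ in place of $\log N$.
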